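\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper, total={6.5in, 8.4in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notations*}{Notations}

\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Local Search for finding nearly minimal sets of inducing points}
\author{Claude}
\date{Autonomous unpublished manuscript}

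\begin{document}

\begin{abstract}
Sparse Gaussian process (SGP) solvers for partial differential equations (PDEs) replace a large kernel basis by the part attached to a few inducing points. Meng and Yang asked for the smallest such subspace that approximates a given solution to a given accuracy. We give a polynomial-time approximation scheme for this problem, for Mat\'ern kernels of every order, in every fixed dimension, and with derivative features. If some $M$ points achieve error $\delta$ in the native norm, the scheme finds at most $(1+\eps)M$ points with error at most $(1+\eps)\delta$. The target is arbitrary, and no condition number enters the guarantee. The same result holds for the Nystr\"om trace error. Unless $\mathrm{P}=\mathrm{NP}$, the running time cannot be made polynomial in $1/\eps$.

The scheme is a local search. We prove that an inducing set that cannot be improved by exchanging a bounded number of points is globally optimal up to a factor $1+\eps$. This also holds for the nonconvex objective of the SGP method near a stable solution of a periodic nonlinear PDE, and it fails for the Gaussian kernel. The main tool splits an arbitrary kernel expansion into pieces of bounded length while almost preserving both its energy and its number of centers.
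\end{abstract}

\maketitle

\section{Introduction}
Gaussian process (GP) collocation \cite{CHOS,BCHOS} approximates the solution of a nonlinear partial differential equation (PDE) by kernel sections, and their derivatives, attached to $N$ samples. Meng and Yang \cite{MY} observed that much of this basis is redundant. Their sparse Gaussian process (SGP) method works in the subspace $\U_Z$ of the reproducing kernel Hilbert space (RKHS) $\U$ generated by a small set $Z$ of inducing points. They asked for the smallest subspace that meets a prescribed accuracy in $\U$ \cite[Problem 1]{MY}. Their experiments draw $Z$ at random, and they left the placement of the points open. For subspaces generated by inducing points, and best approximations taken in $\U$, their question reads as follows.

\begin{problem}\label{prob}
Given $u\in\U$, a set $X$ of $N$ candidate points, and a tolerance $\delta>0$, find a set $Z\subset X$ of least cardinality such that
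\[
\min_{v\in\U_Z}\|u-v\|_\U\le\delta .
\]
\end{problem}

This is a sparse approximation problem. For general dictionaries, such problems are NP-hard \cite{Nat} and hard to approximate \cite{FKT}. The guarantees for greedy and swapping algorithms in \cite{DK,AS} depend on restricted condition numbers of the Gram matrix. For a kernel dictionary, these blow up as the candidates become dense.

Results specific to kernels mostly use other benchmarks. Column sampling is compared with the tail of the spectrum \cite{GS,BRW}, and adaptive choices of centers are judged by their rates on smoothness classes \cite{DR,HSWW}. Neither benchmark determines how many points a particular function needs. Tree approximation and adaptive finite elements do have guarantees for individual functions \cite{BD,DKS}, with a loss of constant factors. The closest approximation scheme that we know is due to Mahalanabis and \v{S}tefankovi\v{c} \cite{MS}. It minimizes the trace error when the graph of the precision matrix has bounded treewidth, which Mat\'ern matrices in two or more dimensions do not have in general. Swapping inducing points was proposed as a heuristic in \cite{CBFH}.

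We show that, for Mat\'ern kernels, swaps solve Problem \ref{prob} up to an arbitrarily small relative loss. There are four main results.
\begin{enumerate}
\item Problem \ref{prob} has a polynomial-time approximation scheme, which loses a factor $1+\eps$ in the cardinality and in the tolerance (Theorem \ref{thm:ptas}). The candidates must satisfy a local spacing condition. Quasi-uniform samples satisfy it, and any finite set does after adding auxiliary points. The theorem allows many targets at once, so it covers the Nystr\"om trace error.
\item There are no bad local minima. A set that is optimal under exchanges of $r(\eps)$ points is globally optimal up to a factor $1+\eps$ (Theorem \ref{thm:local}). The number $r(\eps)$ does not depend on the target or on the number of points, and the candidates may fill a whole domain.
\item The second result extends to the objective that the SGP method actually minimizes, near a stable solution of a periodic nonlinear PDE (Theorem \ref{thm:pde}).
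\item Problem \ref{prob} is NP-hard for a Mat\'ern kernel in the plane, and it has no scheme polynomial in $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$. For the Gaussian kernel, local minima can be arbitrarily bad (Section \ref{sec:neg}).
\end{enumerate}

The plan of comparing a local optimum with a global one through small regions comes from the analyses of $k$-means in \cite{CKM,FRS}. There, each data point is served by one center. Here, all centers interact, and coefficients of opposite signs can cancel to high order. Theorem \ref{thm:split} overcomes this difficulty. It is a stable decomposition in the sense of subspace correction \cite{Xu}, with constant $1+\eps$ and with only $\eps n$ additional centers for an expansion of length $n$. Its proof draws on net-trees \cite{HM}, almost diagonal estimates for atoms \cite{FJ}, discrete measures with vanishing moments \cite{HaMu}, randomly shifted grids \cite{Aro}, and tree partitions \cite{Fre}.

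Section \ref{sec:recap} recalls the SGP method. Section \ref{sec:frame} states the splitting theorem and derives the guarantees from it. Section \ref{sec:neg} contains the negative results, and Section \ref{sec:concl} lists what remains open. The two longer proofs are in the appendices.

\begin{notations*}
We work on $\R^d$ or on the torus $\T^d=\R^d/\mathbb{Z}^d$. We write $B(x,t)$ for an open ball, $H^t$ for the Sobolev space of order $t$, and $[\cdot,\cdot]$ for the pairing of a distribution with a function. The space $\mathcal{P}_k$ consists of the polynomials of degree less than $k$. For finite sets, $|Z|$ is the cardinality and $Z\triangle Z'$ is the symmetric difference. We put $t_+=\max\{t,0\}$. Unless stated otherwise, constants $C$ depend only on the parameters $d,m,\tau,\rho$ introduced below.
\end{notations*}

\section{A Recapitulation of the SGP Method}\label{sec:recap}

\subsection{Subspaces Generated by Inducing Points}
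Fix an integer $m\ge0$ and a real number $\tau>m+d/2$. Let $\K=(1-\Delta)^{-\tau}$ be the Mat\'ern covariance operator. Its RKHS is $\U=H^\tau$, and
\[
\|\K\nu\|_\U^2=[\nu,\K\nu]=\|\nu\|_{H^{-\tau}}^2 .
\]
On $\R^d$, other lengthscales are obtained by a linear change of variables. Our results put no bound on the diameter of the candidate set $X$.

Each $x\in X$ carries a linear space $\D_x$ of functionals of the form $f\mapsto\sum_{|\alpha|\le m}c_\alpha\partial^\alpha f(x)$. We assume that $\delta_x\in\D_x$. For example, for $-\Delta u+u+u^3=f$ with Dirichlet data, $\D_x$ is spanned by $\delta_x$ and $\delta_x\circ\Delta$ at an interior point, and by $\delta_x$ at a boundary point. For a finite set $Z\subset X$, let
\[
\D_Z=\bigoplus_{x\in Z}\D_x,\qquad \U_Z=\K\D_Z .
\]
For $\nu\in\D_Z$ and a set $Y$, we denote by $\nu|_Y$ the sum of the components of $\nu$ at the points of $Y$. If $\boldsymbol{\phi}$ is a basis of $\D_Z$ and $K$ is the kernel of $\K$, then $\U_Z$ is the RKHS of the low-rank kernel $Q_Z(x,x')=K(x,\boldsymbol{\phi})K(\boldsymbol{\phi},\boldsymbol{\phi})^{-1}K(\boldsymbol{\phi},x')$ used in \cite{MY}.

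\subsection{Two Objectives}
Given targets $u_1,\dots,u_p\in\U$, define
\begin{equation}\label{eq:E}
\E(Z)=\sum_{l=1}^p\min_{v\in\U_Z}\|u_l-v\|_\U^2
=\sum_{l=1}^p\Big(\|u_l\|_\U^2-[\boldsymbol{\phi},u_l]^TK(\boldsymbol{\phi},\boldsymbol{\phi})^{-1}[\boldsymbol{\phi},u_l]\Big).
\end{equation}
Evaluating $\E$ takes one matrix factorization. The case $p=1$ is Problem \ref{prob}. If $u_l=\K\psi_l$ for observation functionals $\psi_l$, then
\[
\E(Z)=\operatorname{Tr}\big(K(\boldsymbol{\psi},\boldsymbol{\psi})-Q_Z(\boldsymbol{\psi},\boldsymbol{\psi})\big).
\]
This is the Nystr\"om trace error in the variational bound of \cite{Tit}. It is also the total posterior variance after noiseless observations at $Z$.

The second objective comes from the solver. Consider a PDE $P(\bL u)=f$, where $\bL=(L_1,\dots,L_D)$ consists of linear differential operators of order at most $m$. Given samples $x_1,\dots,x_N$ and a nugget $\gamma>0$, the SGP method minimizes $\sum_j|\bL u(x_j)-z_j|^2+\gamma\|u\|_\U^2$ over $u\in\U_Z$ and slack vectors $z_j$ with $P(z_j)=f(x_j)$. Eliminating the slack vectors leaves
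\begin{equation}\label{eq:J}
J(u)=\sum_{j=1}^N\dist^2\big(\bL u(x_j),\Sigma_{x_j}\big)+\gamma\|u\|_\U^2,
\qquad \Sigma_x=\{z\in\R^D:P(z)=f(x)\}.
\end{equation}

For a function $\Phi$ on the finite subsets of $X$, we call $Z$ an \emph{$r$-local minimizer} if $\Phi(Z)\le\Phi(Z')$ for all $Z'\subset X$ with $|Z\triangle Z'|\le r$.

\section{A General Framework for Selecting Inducing Points}\label{sec:frame}

\subsection{Regular Candidate Sets}
Put $k=\lfloor2\tau\rfloor+2$. We require stable polynomial interpolation near each candidate, at the scales where that candidate is not isolated. On the torus, the condition refers to the periodic lift of $X$.

\begin{hyp}\label{hyp:reg}
There is $\rho\ge1$ with the following property. Let $x\in X$ and $0<t\le1$, and suppose that another point of $X$ lies within distance $10t$ of $x$. Then $X\cap B(x,\rho t)$ contains a set of $\dim\mathcal{P}_k$ points that is unisolvent for $\mathcal{P}_k$ and whose Lagrange polynomials are bounded by $\rho$ on $B(x,t)$.
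\end{hyp}

The lattice simplex $S_0=\{\alpha\in\mathbb{N}_0^d:|\alpha|<k\}$ is unisolvent for $\mathcal{P}_k$. It remains uniformly unisolvent when each point moves by at most a small constant $c_0=c_0(d,k)\le1/4$. By the interior cone condition, the closure of a bounded Lipschitz domain therefore satisfies Assumption \ref{hyp:reg}. So does every sufficiently fine quasi-uniform subset, with $\rho$ depending only on $k$, the domain, and the mesh ratio. Other sets, including random samples, can be completed.

\begin{lemma}\label{lem:complete}
Let $X_0\subset\R^d$ consist of $N$ points at mutual distances at least $q$. Then $X_0$ is contained in a set $X$ with $|X|\le CN\log(2+1/q)$ that satisfies Assumption \ref{hyp:reg}. Here $C$ and $\rho$ depend only on $d$ and $k$.
\end{lemma}

\begin{proof}
Let $j_*\ge0$ be the least integer with $2^{-j_*}\le q$. For $x\in X_0$ and $0\le j\le j_*$, form the simplex $2^{-j}(\lfloor2^jx\rfloor+S_0)$. Replace each of its points within distance $c_02^{-j_*}$ of $X_0$ by the nearby point of $X_0$. Let $X$ be the union of $X_0$ and these perturbed simplices. Its points are at mutual distances at least $c_02^{-j_*}$.

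Suppose that two distinct points of $X$ are within distance $10t$. Then $t\ge c_02^{-j_*}/10$. Moreover, both points are within $Ct$ of $X_0$. This is clear if one of them belongs to $X_0$. Otherwise, let $j$ be the finer of their two levels. Both lie in $2^{-j}\mathbb{Z}^d$, so $2^{-j}\le10t$, and one of them is within $C2^{-j}$ of $X_0$. Hence a perturbed simplex with spacing comparable to $t$ lies within distance $Ct$ of both points.
\end{proof}

When the results below are applied to this completion, the selected set may contain auxiliary points. It still competes with every subset of $X_0$.

\subsection{Splitting a Kernel Expansion}
Partitioning the centers of a kernel expansion can increase its energy by an arbitrarily large factor, because it separates terms that cancel. The next theorem shows that a few extra centers prevent this. Pseudodifferential operators of order $-2s$ are understood to have symbols in $S^{-2s}_{1,0}$. The main example is $G=\K$, with $s=\tau$.

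\begin{theorem}\label{thm:split}
Suppose that Assumption \ref{hyp:reg} holds. Let $Y\subset X$ have $n$ points, and let $A\ge2$ be a power of two. There is a random finite family of sets $Y_i\subset Y$, sets $W_i\subset X$, and linear maps $\pi_i:\D_Y\to\D_{Y_i\cup W_i}$ with the following properties.
\begin{enumerate}
\item[(i)] The sets $Y_i$ are disjoint, their union is $Y$, and $1\le|Y_i|+|W_i|\le2^{CA}$.
\item[(ii)] For all $\nu\in\D_Y$, we have $\sum_i\pi_i\nu=\nu$ and $\pi_i\nu-\nu|_{Y_i}\in\D_{W_i}$.
\item[(iii)] $\mathbb{E}\sum_i|W_i|\le Cn/A$.
\item[(iv)] Let $m+d/2<s\le2\tau$, and let $G$ be a symmetric pseudodifferential operator of order $-2s$. Then, for all $\nu\in\D_Y$,
\[
\mathbb{E}\,\Big|\sum_i[\pi_i\nu,G\pi_i\nu]-[\nu,G\nu]\Big|\le\frac{C_G}{A}\,\|\nu\|_{H^{-s}}^2,
\]
where $C_G$ depends only on $G,s,d,m,\tau,\rho$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:split} contains the proof. We now use the theorem to break the passage from one inducing set to another into small exchanges.

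\begin{pro}\label{pro:exchange}
Suppose that Assumption \ref{hyp:reg} holds, and let $0<\eta<1$. There is $r\le2^{C/\eta}$ such that, for all targets and all finite $Z,Z^*\subset X$ with $n=|Z\cup Z^*|$, there are at most $2n$ sets $Z_i\subset X$ satisfying
\begin{gather}
|Z_i\triangle Z|\le r,\qquad \sum_i|Z_i\triangle Z|\le2n,\qquad
\sum_i\big(|Z_i|-|Z|\big)\le|Z^*|-|Z|+\eta n,\label{eq:size}\\
\sum_i\big(\E(Z_i)-\E(Z)\big)\le\E(Z^*)-\E(Z)+2\eta\big(\E(Z)+\E(Z^*)\big).\label{eq:energy}
\end{gather}
\end{pro}

\begin{proof}
Let $v_l$ and $v_l^*$ be the projections of $u_l$ onto $\U_Z$ and $\U_{Z^*}$. Put $Y=Z\cup Z^*$, and write $w_l=v_l^*-v_l=\K\nu_l$ with $\nu_l\in\D_Y$. Apply Theorem \ref{thm:split} with $G=\K$ and $A$ comparable to a large multiple of $1/\eta$. Set $w_{l,i}=\K\pi_i\nu_l$. By Markov's inequality, some realization satisfies both
\[
\sum_i|W_i|\le\eta n
\qquad\text{and}\qquad
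\sum_{l,i}\|w_{l,i}\|_\U^2\le(1+\eta)\sum_l\|w_l\|_\U^2 .
\]
Define
\begin{equation}\label{eq:Zi}
Z_i=(Z\setminus Y_i)\cup(Z^*\cap Y_i)\cup W_i .
\end{equation}
Property (i) gives \eqref{eq:size} and the bound on the number of sets.

By (ii), adding $w_{l,i}$ to $v_l$ replaces its coefficients on $Y_i$ by those of $v_l^*$, up to an element of $\U_{W_i}$. Thus $v_l+w_{l,i}\in\U_{Z_i}$. Since $\sum_iw_{l,i}=w_l$, expanding the squares gives
\[
\sum_i\big(\|u_l-v_l-w_{l,i}\|_\U^2-\|u_l-v_l\|_\U^2\big)
=\|u_l-v_l^*\|_\U^2-\|u_l-v_l\|_\U^2+\sum_i\|w_{l,i}\|_\U^2-\|w_l\|_\U^2 .
\]
Sum over $l$, and use $\sum_l\|w_l\|_\U^2\le2\E(Z)+2\E(Z^*)$, to obtain \eqref{eq:energy}.
\end{proof}

\subsection{Local Search}
The first consequence concerns the error penalized by the number of points. The set $X$ may be infinite.

\begin{theorem}\label{thm:local}
Suppose that Assumption \ref{hyp:reg} holds, and let $0<\eps<1$. There is $r\le2^{C/\eps}$ such that, for all targets and all $\lambda\ge0$, every $r$-local minimizer $Z$ of $\E+\lambda|\cdot|$ satisfies
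\[
\E(Z)+\lambda|Z|\le(1+\eps)\inf_{Z^*\subset X\text{ finite}}\big(\E(Z^*)+\lambda|Z^*|\big).
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{pro:exchange} with $\eta=\eps/8$. None of the sets $Z_i$ improves on $Z$. Summing these inequalities, and using $n\le|Z|+|Z^*|$, gives
\[
(1-2\eta)\big(\E(Z)+\lambda|Z|\big)\le(1+2\eta)\big(\E(Z^*)+\lambda|Z^*|\big).\qedhere
\]
\end{proof}

A linear penalty need not reach a prescribed tolerance for any value of $\lambda$. To solve Problem \ref{prob}, we use a quadratic one.

\begin{theorem}\label{thm:ptas}
Let $X$ have $N$ points and satisfy Assumption \ref{hyp:reg}. Let $\delta>0$ satisfy $\E(X)\le\delta^2$, and put
\[
M^*=\min\{|Z|:Z\subset X,\ \E(Z)\le\delta^2\}.
\]
For every $0<\eps<1$, a deterministic algorithm finds $Z\subset X$ such that
\[
|Z|\le(1+\eps)M^*\qquad\text{and}\qquad\E(Z)\le(1+\eps)\delta^2 .
\]
It evaluates $\E$ at most $(N+1)^{C_\eps}\log(2+\E(\emptyset)/\delta^2)$ times, where $C_\eps$ depends only on $\eps,d,m,\tau,\rho$.
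\end{theorem}

\begin{proof}
It is enough to obtain $|Z|\le(1+2\eps)M^*$ and then halve $\eps$. Put $\eta=\eps^2/50$, take $r$ from Proposition \ref{pro:exchange}, and let $M_0=\lceil r/\eta^2\rceil$.

The algorithm first examines all sets of size at most $M_0$, in order of size. If $M^*\le M_0$, this solves the problem exactly. Otherwise, it considers $M=M_0+1,\dots,N$ in turn, with
\[
\Phi_M(Z)=\frac{\E(Z)}{\delta^2}+\frac1{\eps^2}\Big(\frac{|Z|}{M}-1\Big)_+^2 .
\]
Starting from $Z=\emptyset$, it replaces $Z$ by a minimizer of $\Phi_M$ over $\{Z':|Z\triangle Z'|\le r\}$, and repeats this $\lceil(8N/\eps)\log(2+\E(\emptyset)/\delta^2)\rceil$ times. It stops as soon as $\Phi_M(Z)\le1+\eps$. At that point, $\E(Z)\le(1+\eps)\delta^2$ and $|Z|\le(1+2\eps)M$. The number of evaluations is as claimed. It remains to show that the run with $M=M^*$ stops.

Let $Z^*$ be optimal, let $Z$ be the current set, and write $x=(|Z|/M-1)_+$. Then $n=|Z\cup Z^*|\le M(2+x)$. As a function of the cardinality, the penalty has derivative $2x/(\eps^2M)$ at $|Z|$, and its derivative is Lipschitz with constant $2/(\eps M)^2$. By \eqref{eq:size} and $r/M\le\eta^2$, the changes of the penalty from $Z$ to the sets $Z_i$ sum to at most
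\[
\eps^{-2}\big(-2x^2+2\eta x(2+x)+2\eta^2(2+x)\big)\le\eps^{-2}\big(-x^2+22\eta^2\big).
\]
Together with \eqref{eq:energy}, this gives
\[
\sum_i\big(\Phi_M(Z_i)-\Phi_M(Z)\big)\le1+2\eta+\frac{22\eta^2}{\eps^2}-(1-2\eta)\Phi_M(Z)
\le1+\frac{\eps}{20}-\Big(1-\frac{\eps}{25}\Big)\Phi_M(Z).
\]
If $\Phi_M(Z)>1+\eps$, the right-hand side is at most $-\eps\Phi_M(Z)/4$. There are at most $2N$ terms on the left. Hence each step multiplies $\Phi_M$ by at most $1-\eps/(8N)$ until the stopping condition holds. Since $\Phi_M(\emptyset)=\E(\emptyset)/\delta^2$, the allotted steps suffice.
\end{proof}

\begin{remark}
The exact solution $u^*$ of a PDE is usually unknown. Suppose that a computed solution $\widetilde u$ satisfies $\|\widetilde u-u^*\|_\U\le\delta_0$, as in \cite[Problem 1]{MY}. Run the algorithm with target $\widetilde u$ and tolerance $\delta+\delta_0$. By the triangle inequality, it uses at most $1+\eps$ times as many points as $u^*$ requires at tolerance $\delta$. The resulting projection of $\widetilde u$ is within $(1+\eps)(\delta+\delta_0)+\delta_0$ of $u^*$.
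\end{remark}

\subsection{The Objective of the SGP Method}
We next score an inducing set by the nonconvex objective \eqref{eq:J}, which requires no previously computed target. We work on $\T^d$. The samples $x_1,\dots,x_N$ need not coincide with the candidates.

\begin{hyp}\label{hyp:pde}
The operators $L_i$ have smooth coefficients, $P\in C^3(\R^D)$, and $u^*\in\U$ solves $P(\bL u^*)=f$ on $\T^d$. The vector $\nabla P(\bL u^*(x))$ never vanishes, and there is $C_*$ such that
\[
\|w\|_{H^m}\le C_*\|\nabla P(\bL u^*)\cdot\bL w\|_{L^2},\qquad\forall w\in H^m(\T^d).
\]
\end{hyp}

\begin{hyp}\label{hyp:samples}
The torus has a partition into $N$ sets of measure $1/N$, the $j$-th of which is contained in $B(x_j,h)$.
\end{hyp}

Assumption \ref{hyp:pde} holds, for example, at every solution $u^*\in\U$ of $-\Delta u+u+u^3=f$. Assumption \ref{hyp:samples} holds for a uniform grid with $h\le CN^{-1/d}$. For $d\ge2$, it holds with high probability for independent uniform samples, with an additional logarithmic factor in $h$ \cite{GTS}.

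A nonlinear PDE can have several solutions, so we restrict attention to the branch of $u^*$. Let $\beta>0$ be a small constant, fixed in Appendix \ref{app:pde}, which depends only on the equation, $u^*$, and $\tau$. Define
\[
\mathcal{B}=\Big\{u\in\U:\max_j|\bL u(x_j)-\bL u^*(x_j)|\le\beta\Big\},\qquad
\J(Z)=\min_{u\in\U_Z\cap\mathcal{B}}J(u),
\]
with $\J(Z)=\infty$ if the intersection is empty.

\begin{theorem}\label{thm:pde}
Suppose that Assumptions \ref{hyp:reg}--\ref{hyp:samples} hold, and let $0<\eps<1$. There are $r$ and $c>0$, depending only on $\eps,\rho,\tau$, the equation, and $u^*$, with the following property. Let $c^{-1}Nh^{2(\tau-m)}\le\gamma\le c$ and $\lambda\ge0$. If $Z$ is an $r$-local minimizer of $\J+\lambda|\cdot|$ with $\J(Z)+\lambda|Z|\le c$, then
\[
\J(Z)+\lambda|Z|\le(1+\eps)\inf_{Z^*\subset X\text{ finite}}\big(\J(Z^*)+\lambda|Z^*|\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:pde}. For both kinds of samples above, $Nh^{2(\tau-m)}\to0$, so the range of $\gamma$ is nonempty for large $N$. The smallness condition is preserved by descent. It can be met at the start, for small $\gamma$ and $\lambda$, if the samples are candidates that carry all the functionals $\delta_{x_j}\circ L_i$. Indeed, projecting $u^*$ then gives $\J(\{x_1,\dots,x_N\})\le\gamma\|u^*\|_\U^2$.

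\section{Negative Results}\label{sec:neg}

\subsection{Hardness of the Exact Problem}
Call two points of $\mathbb{Z}^2$ adjacent if their distance is $1$ or $\sqrt2$. Deciding whether a finite set $\Gamma\subset\mathbb{Z}^2$ contains $M$ pairwise nonadjacent points is NP-complete \cite[Supplementary Materials]{Eba}. Independent sets were also used to prove hardness for Gaussian free fields in \cite{MS}.

\begin{pro}
Let $d=2$, $m=0$, and $K(x,y)=e^{-|x-y|}$, which is the Mat\'ern kernel with $\tau=3/2$ up to a constant factor. Problem \ref{prob} is NP-hard, even under Assumption \ref{hyp:reg}. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm achieves the guarantee of Theorem \ref{thm:ptas} in time polynomial in the input size and $1/\eps$.
\end{pro}

\begin{proof}
Let $|\Gamma|=N>M\ge1$. Put $t=11+\lceil2\log(4N^2)\rceil$, $X=t\Gamma$, and $\kappa=e^{-\sqrt2t}$. Assumption \ref{hyp:reg} holds vacuously. Let $u\in\U_X$ equal $1$ on $X$.

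For $Z\subset X$, write the Gram matrix as $I+E$, and put $\sigma=\mathbf{1}^TE\mathbf{1}$. The entries of $E$ are nonnegative, so $\|E\|\le\sigma\le N^2e^{-t}\le1/4$ and $|E\mathbf{1}|\le\sigma$. From
\[
\mathbf{1}^T(I+E)^{-1}\mathbf{1}=|Z|-\sigma+(E\mathbf{1})^T(I+E)^{-1}E\mathbf{1},
\]
we obtain
\[
\|u\|_\U^2-|Z|+\tfrac23\sigma\le\E(Z)\le\|u\|_\U^2-|Z|+\sigma .
\]
If $Z/t$ is pairwise nonadjacent, then $\sigma\le N^2e^{-2t}\le\kappa/4$. Otherwise, $\sigma\ge2\kappa$.

In polynomial time, compute a rational $\delta>0$ with $\kappa/4\le\delta^2-\|u\|_\U^2+M\le\kappa/2$, and a rational $\eps\in[\kappa/(8N),\kappa/(4N)]$. Then $1/\eps$ is polynomial in $N$, $\eps M<1$, and $\eps\delta^2\le\kappa/4$. Suppose that $\Gamma$ has $M$ pairwise nonadjacent points. Then $M^*\le M$. Any exact solution, and any set with the guarantee of Theorem \ref{thm:ptas}, satisfies $|Z|\le M$ and $\E(Z)<\|u\|_\U^2-M+\kappa$. These inequalities force $Z/t$ to consist of exactly $M$ pairwise nonadjacent points. Inspecting the output therefore decides the instance.
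\end{proof}

\subsection{The Gaussian Kernel}
Most experiments in \cite{MY} use Gaussian kernels. Theorem \ref{thm:local} does not extend to them, even with a large constant in place of $1+\eps$.

\begin{pro}
Let $K(x,y)=e^{-(x-y)^2/2}$, $X=[0,1]$, and $m=0$. For every $r$ and all sufficiently large $M$, there are a target and $\lambda>0$ for which an $r$-local minimum of $\E+\lambda|\cdot|$ is at least $M$ times the infimum.
\end{pro}

\begin{proof}
The functions $e_j(x)=x^je^{-x^2/2}/\sqrt{j!}$ form an orthonormal basis of the RKHS \cite{SHS}. Take $u=e_{M-1}$ and $\lambda=M^{-2}$. As $M$ points merge at $0$, their span converges to that of $e_0,\dots,e_{M-1}$. The infimum is thus at most $\lambda M=1/M$.

If $1\le|Z|\le r$, use the successive divided differences on $Z$ as a basis of $\D_Z$. Their Gram matrix extends continuously to coinciding nodes and stays positive definite there. By compactness, its inverse has norm at most $C_r$. On $e_{M-1}$, these divided differences have absolute value at most $C_rM^r/\sqrt{(M-1)!}$. Hence \eqref{eq:E} gives
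\[
\E(Z)\ge1-C_rM^{2r}/(M-1)!>1-\lambda
\]
for large $M$. The empty set is therefore an $r$-local minimizer, with value $1$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
For Mat\'ern kernels, the minimal subspace problem of Meng and Yang is hard to solve exactly, but local search solves it to any fixed relative accuracy in polynomial time. Our bound on the size of the exchanges is exponential in a power of $1/\eps$. The result thus settles approximability without giving a practical running time. We do not know whether a scheme with running time $C_\eps N^{C}$ exists, or whether the loss can be confined to one of the cardinality and the tolerance.

Theorem \ref{thm:pde} is limited to periodic problems, because its proof compares the residual with a Sobolev norm on the whole ambient space. Extending it to boundary value problems requires another argument. Finally, our results concern the data-fit and trace terms of the variational bound \cite{Tit,MY}. They do not cover its log-determinant term.

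\appendix

\section{Proof for the Splitting Theorem}\label{app:split}
We write $\nu$ as a sum of atoms indexed by the vertices of a multiscale graph. The sum of the atoms over a set of vertices has new centers only along the edges leaving that set. We then partition the graph at random so that few edges are cut and strongly interacting atoms tend to stay together.

\subsection{The Graph}
Put $R=2\rho+11$ and $\ell_j=2^{-j}/(4R)$. The factor $4R$ ensures that all balls used below embed in the torus, where polynomials are taken in local coordinates.

Choose nested sets $Y^0\subset Y^1\subset\cdots$ such that $Y^j$ is a maximal subset of $Y$ with mutual distances at least $\ell_j$. Every point of $Y$ is at distance less than $\ell_j$ from $Y^j$. Fix $j_*\ge1$ such that all distances between distinct points of $Y$ exceed $10\ell_{j_*}$. In particular, $Y^{j_*}=Y$.

The vertices are the pairs $v=(j_v,y_v)$ with $0\le j_v\le j_*$ and $y_v\in Y^{j_v}$. We write $\ell_v=\ell_{j_v}$ and $B_v=B(y_v,R\ell_v)$. At each level, the balls $B_v$ have bounded overlap. There is an edge $v\to v'$ if $j_{v'}=j_v+1$ and $|y_v-y_{v'}|<5\ell_v$. By separation, all degrees are at most $C$. An edge is \emph{vertical} if $y_v=y_{v'}$, and \emph{oblique} otherwise.

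The number of vertical edges is not bounded in terms of $n$. The number of oblique edges is.

\begin{lemma}\label{lem:oblique}
There are at most $Cn$ oblique edges.
\end{lemma}

\begin{proof}
Let $j(y)$ be the first level at which $y$ appears. For an oblique edge $(j,y)\to(j+1,y')$, put $i=\max\{j(y),j(y')\}\le j+1$. Both points lie in $Y^i$, so $\ell_i\le|y-y'|<5\ell_j$, and hence $i\ge j-2$. Charge the edge to one of $y,y'$ that first appears at level $i$. Each point is charged for at most four values of $j$, and at most $C$ times for each.
\end{proof}

\subsection{The Atoms}
Let $\chi_v\in C_c^\infty(B(y_v,3\ell_v))$ be a translate and dilate of a fixed bump, equal to $1$ on $B(y_v,2\ell_v)$. Order the vertices of each level, and put $\theta_v=\chi_v\prod(1-\chi_{v'})$, where the product runs over the earlier vertices of the same level. Then $|\partial^\alpha\theta_v|\le C\ell_v^{-|\alpha|}$ for $|\alpha|\le k$, and the functions $\theta_v$ of each level sum to $1$ near $Y$.

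Call $v$ \emph{isolated} if no other point of $Y$ is within distance $10\ell_v$ of $y_v$. All vertices of level $j_*$ are isolated. For isolated $v$, let $S_v=\{y_v\}$, and let $I_vf$ be the Taylor polynomial of $f$ of degree $m$ at $y_v$. For any other $v$, let $S_v\subset X$ be the set given by Assumption \ref{hyp:reg} at $x=y_v$ and $t=\ell_v$, and let $I_vf\in\mathcal{P}_k$ interpolate $f$ on $S_v$.

For $\nu\in\D_Y$, define the atom $\mu_v$ by
\[
[\mu_v,f]=[\nu,T_vf],\qquad T_vf=\theta_v\Big(I_vf-\sum_{v''\to v}\theta_{v''}I_{v''}f\Big).
\]
The sum is empty at level $0$. The sets $S_v$ and $S_{v''}$ lie in $B_v$, so $\mu_v$ is supported in $B_v$. With
\[
\|f\|_v=\max_{|\alpha|\le m}\ell_v^{|\alpha|}\sup_{B_v}|\partial^\alpha f|,
\]
Assumption \ref{hyp:reg} and the equivalence of norms on $\mathcal{P}_k$ give
\begin{equation}\label{eq:T}
|\partial^\alpha T_vf|\le C\ell_v^{-|\alpha|}\|f\|_v,\qquad|\alpha|\le k .
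\end{equation}

\begin{lemma}\label{lem:telescope}
If $j_v\ge1$, then $\mu_v$ annihilates $\mathcal{P}_k$. For a set $F$ of vertices, let $Y_F=\{y:(j_*,y)\in F\}$, and let $W_F$ be the union of the sets $S_v$ over the edges $v\to v'$ with exactly one endpoint in $F$. Then
\begin{equation}\label{eq:telescope}
\sum_{v\in F}\mu_v-\nu|_{Y_F}\in\D_{W_F}.
\end{equation}
In particular, the sum of all atoms is $\nu$.
\end{lemma}

\begin{proof}
Let $p\in\mathcal{P}_k$. For every vertex $v$, the function $\theta_v(I_vp-p)$ and its derivatives of order at most $m$ vanish on $Y$. Indeed, it is zero if $v$ is not isolated. If $v$ is isolated, the support of $\theta_v$ meets $Y$ only at $y_v$. Thus, for $j_v\ge1$, the function $T_vp$ has the same derivatives of order at most $m$ on $Y$ as $\theta_v(1-\sum_{v''\to v}\theta_{v''})p$. The latter vanishes near $Y$, because two functions $\theta$ at consecutive levels have disjoint supports unless their vertices are joined by an edge. This proves the first claim.

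For an edge $e=(v\to v')$, define $[\varphi_e,f]=[\nu,\theta_v\theta_{v'}I_vf]$. We claim that $\varphi_e\in\D_{S_v}$. If $v$ is not isolated, then $\varphi_e$ is a combination of point evaluations on $S_v$. If $v$ is isolated, then $y_{v'}=y_v$ and $\theta_v=\theta_{v'}=1$ near $y_v$, so $\varphi_e=\nu|_{\{y_v\}}$.

The functional $f\mapsto[\nu,\theta_vI_vf]$ equals the sum of $\varphi_e$ over the edges leaving $v$ if $j_v<j_*$. It equals $\nu|_{\{y_v\}}$ if $j_v=j_*$. Therefore,
\[
\mu_v=\mathbf{1}_{\{j_v=j_*\}}\,\nu|_{\{y_v\}}+\sum_{e\text{ leaving }v}\varphi_e-\sum_{e\text{ entering }v}\varphi_e .
\]
When we sum over $F$, the edges with both endpoints in $F$ cancel. This gives \eqref{eq:telescope}.
\end{proof}

\subsection{Interactions between Atoms}
Fix $s$ and $G$ as in Theorem \ref{thm:split}. In this subsection, constants may also depend on them. Note that $k-s>1$. Choose $\sigma\in(0,1)$ with $s-\sigma>m+d/2$.

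We use two standard facts about $G$ \cite[Chapter VI]{Ste}. First, it maps $H^{-s+\sigma}$ boundedly into $H^{s+\sigma}$. Second, its kernel is smooth off the diagonal and satisfies
\begin{equation}\label{eq:kernel}
|\partial_x^\alpha\partial_y^{\alpha'}G(x,y)|\le C|x-y|^{2s-d-2k},\qquad|\alpha|,|\alpha'|\le k .
\end{equation}
We measure the atoms by
\[
a_v=\ell_v^{s-d/2}\sup_{\|f\|_v\le1}|[\mu_v,f]|,\qquad
\bar a_j=\Big(\sum_{j_v=j}a_v^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:stable}
We have $\sum_va_v^2\le C\|\nu\|_{H^{-s}}^2$.
\end{lemma}

\begin{proof}
Choose $f_v$ with $\|f_v\|_v\le1$ and $\ell_v^{s-d/2}[\mu_v,f_v]\ge a_v/2$. Put
\[
g_j=\sum_{j_v=j}a_v\ell_j^{s-d/2}T_vf_v .
\]
By \eqref{eq:T} and bounded overlap, $\|g_j\|_{H^t}\le C\ell_j^{s-t}\bar a_j$ for $t=0$ and $t=k$. By interpolation, this holds for $0\le t\le k$. For $j\le j'$, it follows that
\[
|\langle g_j,g_{j'}\rangle_{H^s}|\le\|g_j\|_{H^{s+\sigma}}\|g_{j'}\|_{H^{s-\sigma}}\le C2^{-\sigma(j'-j)}\bar a_j\bar a_{j'} .
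\]
Hence $\|\sum_jg_j\|_{H^s}^2\le C\sum_va_v^2$. The lemma follows from $\frac12\sum_va_v^2\le[\nu,\sum_jg_j]$.
\end{proof}

Let $m+d/2<t\le k$. The Bramble--Hilbert lemma, including its fractional version \cite{DS}, together with the Sobolev embedding gives
\[
\inf_{p\in\mathcal{P}_k}\|f-p\|_v\le C\ell_v^{t-d/2}|f|_{H^t(B_v)},
\]
where $|\cdot|_{H^t}$ is the Sobolev--Slobodeckij seminorm. Write $|f|_{t,v}$ for this seminorm if $j_v\ge1$, and for the full norm of $H^t(B_v)$ if $j_v=0$. By Lemma \ref{lem:telescope} and bounded overlap,
\begin{equation}\label{eq:local}
|[\mu_v,f]|\le Ca_v\ell_v^{t-s}|f|_{t,v},\qquad
\sum_{j_v=j}|f|_{t,v}^2\le C\|f\|_{H^t}^2 .
\end{equation}
We need this only for $t=s-\sigma$, $t=s+\sigma$, and $t=k$.

For two vertices, define
\[
\omega(v,v')=1+|j_v-j_{v'}|+\frac{|y_v-y_{v'}|}{\max\{\ell_v,\ell_{v'}\}} .
\]

\begin{lemma}\label{lem:diagonal}
We have $\sum_{v,v'}\omega(v,v')\,|[\mu_{v'},G\mu_v]|\le C\|\nu\|_{H^{-s}}^2$.
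\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $j_v=j\le j'=j_{v'}$. Fix these two levels. For $i\ge0$, let $V_i(v)$ be the set of vertices $v'$ of level $j'$ with $2^i\le1+|y_v-y_{v'}|/\ell_j<2^{i+1}$. We claim that
\begin{equation}\label{eq:shell}
\sum_{v'\in V_i(v)}|[\mu_{v'},G\mu_v]|\le C2^{-\sigma(j'-j)}2^{-i(d/2+2)}\,a_v\Big(\sum_{v'\in V_i(v)}a_{v'}^2\Big)^{1/2}.
\end{equation}

Suppose first that $2^i\le8R$. By \eqref{eq:local} with $t=s-\sigma$,
\[
\|G\mu_v\|_{H^{s+\sigma}}\le C\|\mu_v\|_{H^{-s+\sigma}}\le Ca_v\ell_j^{-\sigma}.
\]
Apply \eqref{eq:local} to each $\mu_{v'}$, with $t=s+\sigma$ and $f=G\mu_v$. The Cauchy--Schwarz inequality then gives \eqref{eq:shell}, since $i$ is bounded.

Suppose next that $2^i>8R$. Then $B_v$ and $B_{v'}$ are at distance at least $2^{i-1}\ell_j$. Apply \eqref{eq:local} with $t=k$ in each variable of the kernel, and use \eqref{eq:kernel}. This gives
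\begin{align*}
|[\mu_{v'},G\mu_v]|&\le Ca_va_{v'}(\ell_j\ell_{j'})^{k-s+d/2}(2^i\ell_j)^{2s-d-2k}\\
&=Ca_va_{v'}\,2^{-(j'-j)(k-s+d/2)}\,2^{-i(d+2(k-s))}.
\end{align*}
Since $|V_i(v)|\le C2^{d(i+j'-j)}$ and $k-s>1$, the Cauchy--Schwarz inequality again gives \eqref{eq:shell}.

Each $v'$ belongs to $V_i(v)$ for at most $C2^{id}$ vertices $v$ of level $j$. The sum of \eqref{eq:shell} over these vertices is therefore at most $C2^{-\sigma(j'-j)}2^{-2i}\bar a_j\bar a_{j'}$. For the pairs involved, $\omega\le j'-j+2^{i+1}$. Summing over $i$, $j$, and $j'$ bounds the expression in the lemma by $C\sum_j\bar a_j^2$. We conclude by Lemma \ref{lem:stable}.
\end{proof}

\subsection{The Random Partition}

\begin{lemma}\label{lem:partition}
There is a random partition of the vertices into groups, independent of $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] Two vertices $v,v'$ lie in different groups with probability at most $C\omega(v,v')/A$.
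\item[(b)] The expected number of edges between different groups is at most $Cn/A$.
\item[(c)] Each group has at most $2^{CA}$ vertices of level $j_*$, and at most $2^{CA}$ edges join it to other groups.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first divide the vertices into boxes. Choose $i_0$ uniformly from $\{-A+1,\dots,0\}$ and, independently, $\xi$ uniformly from $[0,A2^A)^d$. For $i=i_0,i_0+A,\dots$ with $i\le j_*$, consider the grid of half-open cubes of side $A2^{-i}$, translated by $\xi$. On the torus, a cube of side at least $1$ means the whole torus. These grids are nested. For each cube $Q$ of the $i$-th grid that meets $Y$, define the box $(i,Q)$. It contains the vertices with
\[
i\le j_v<i+A\qquad\text{and}\qquad y_v\in Q,
\]
and it may be empty.

The levels of $v$ and $v'$ fall in different ranges with probability at most $|j_v-j_{v'}|/A$. If they fall in the same range, the cubes of that range have side at least $A\max\{\ell_v,\ell_{v'}\}$. The grid then separates $y_v$ from $y_{v'}$ with probability at most $d|y_v-y_{v'}|/(A\max\{\ell_v,\ell_{v'}\})$. Thus (a) holds for boxes. It will also hold for groups, because these will be unions of boxes. By Lemma \ref{lem:oblique}, the expected number of oblique edges between different boxes is at most $Cn/A$.

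\textbf{Step 2.} Too many vertical edges may be cut, so we merge boxes. The boxes form a forest in which the parent of $(i,Q)$ is the box $(i-A,Q')$ with $Q'\supset Q$. For an integer $\Lambda\le2^{CA}$, each box has at most $\Lambda$ vertices and at most $\Lambda$ children. A vertical edge either stays inside a box or joins a box to its parent. At most $\Lambda$ vertical edges join a given box to its parent.

Mark the vertices of level $j_*$ and the endpoints of the oblique edges. There are at most $Cn$ marked vertices. Put $b=1+A\Lambda$, and process the forest upward from its leaves. The \emph{load} of a box is the number of its marked vertices, plus $1$ for each closed child, plus the loads of its other children. Declare the box \emph{closed} if its load is at least $b$. Every load is at most $\Lambda(b+1)$.

Detach each closed box from its parent. The groups are the unions of the boxes in the resulting components. The load of the top box of a group equals the number of marked vertices in the group plus the number of boxes detached directly below it.

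\textbf{Step 3.} Let $n_c$ be the number of closed boxes. Adding their loads gives $bn_c\le Cn+n_c$. Hence at most $\Lambda n_c\le Cn/A$ vertical edges join different groups. Together with Step 1, this proves (b).

A group has at most $\Lambda(b+1)$ marked vertices. This bounds its vertices of level $j_*$ and, up to a factor $C$, its incident oblique edges. At most $1+\Lambda(b+1)$ links of the forest join it to other groups, and each carries at most $\Lambda$ vertical edges. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
For each group $F_i$ of Lemma \ref{lem:partition}, put
\[
Y_i=Y_{F_i},\qquad W_i=W_{F_i},\qquad\pi_i\nu=\sum_{v\in F_i}\mu_v .
\]
Discard the groups with $Y_i=W_i=\emptyset$. For these, $\pi_i=0$ by \eqref{eq:telescope}. Lemma \ref{lem:telescope} gives (ii). Since $|S_v|\le C$, properties (c) and (b) give (i) and (iii). Finally,
\[
[\nu,G\nu]-\sum_i[\pi_i\nu,G\pi_i\nu]=\sum_{v,v'\text{ in different groups}}[\mu_{v'},G\mu_v].
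\]
The atoms are deterministic. Hence (iv) follows from (a) and Lemma \ref{lem:diagonal}.
\end{proof}

\section{Proof for the Objective of the SGP Method}\label{app:pde}
In this appendix, constants may also depend on the equation and on $u^*$. They do not depend on $\eps,c,N,\gamma,\lambda$. The symbol $o(1)$ denotes a quantity that tends to zero as $c\to0$, uniformly over the admissible samples and nuggets. The hypothesis on $\gamma$ gives
\begin{equation}\label{eq:h}
h^{2(\tau-m)}\le c\gamma/N\le c^2 .
\end{equation}

Since $\tau-m>d/2$, the unit vector field $\bn=\nabla P(\bL u^*)/|\nabla P(\bL u^*)|$ is continuous. Define
\[
q(w)=N\|\bn\cdot\bL w\|_{L^2}^2+\gamma\|w\|_\U^2 .
\]
By Assumption \ref{hyp:pde}, $q(w)$ is comparable to $N\|w\|_{H^m}^2+\gamma\|w\|_\U^2$. We first show that $q$ approximates half the Hessian of $J$.

\begin{lemma}\label{lem:hessian}
For sufficiently small $c$ and all $w\in\U$,
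\begin{equation}\label{eq:discrete}
\sum_j|\bL w(x_j)|^2\le Cq(w).
\end{equation}
There is $\beta_0>0$ such that, if $\beta(u):=\max_j|\bL u(x_j)-\bL u^*(x_j)|\le\beta_0$, then
\begin{equation}\label{eq:hessian}
\big|\tfrac12J''(u)[w,w]-q(w)\big|\le\big(C\beta(u)+o(1)\big)q(w).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\min\{1,\tau-m\}$, and let $g\in H^{\tau-m}$. By the Poincar\'e and Sobolev inequalities, the oscillation of $g$ on a ball $B$ of radius $2h$ is at most
\[
Ch^{-d/2}\big(h^t|g|_{H^t(B)}+h^{\tau-m}|g|_{H^{\tau-m}(B)}\big).
\]
Let $\overline g$ equal $g(x_j)$ on the $j$-th set of Assumption \ref{hyp:samples}. Cover the torus by balls of radius $h$ whose doubles have bounded overlap. For every $\zeta>0$, summation and interpolation give
\[
\|g-\overline g\|_{L^2}^2\le C\big(h^{2t}\|g\|_{H^t}^2+h^{2(\tau-m)}\|g\|_{H^{\tau-m}}^2\big)
\le\zeta\|g\|_{L^2}^2+C_\zeta h^{2(\tau-m)}\|g\|_{H^{\tau-m}}^2 .
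\]
Apply this to the components of $\bL w$. By \eqref{eq:h}, we get $N\|\bL w-\overline{\bL w}\|_{L^2}^2\le o(1)q(w)$, which implies \eqref{eq:discrete}. Since $\bn$ is uniformly continuous and $h=o(1)$, it also implies
\begin{equation}\label{eq:quadrature}
\Big|\sum_j\big(\bn(x_j)\cdot\bL w(x_j)\big)^2-N\|\bn\cdot\bL w\|_{L^2}^2\Big|\le o(1)q(w).
\end{equation}

Near $z_x=\bL u^*(x)$, the set $\Sigma_x$ is a $C^3$ hypersurface, with bounds uniform in $x$ by compactness. Let $\varrho_x$ be its signed distance function there. Then
\[
\tfrac12\nabla^2\varrho_x^2=\nabla\varrho_x\nabla\varrho_x^T+\varrho_x\nabla^2\varrho_x .
\]
For $|z-z_x|\le\beta_0$, the value of this matrix at $z$ differs from $\bn(x)\bn(x)^T$ by at most $C|z-z_x|$. Differentiating \eqref{eq:J} twice, and using \eqref{eq:discrete} and \eqref{eq:quadrature}, gives \eqref{eq:hessian}.
\end{proof}

We fix $\beta\le\beta_0$ so that $C\beta\le1/4$ in \eqref{eq:hessian}. For small $c$, we then have
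\begin{equation}\label{eq:convex}
J''(u)[w,w]\ge q(w),\qquad\forall u\in\mathcal{B},\ w\in\U .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
It suffices to consider sets $Z^*$ with $\J(Z^*)\le c$. Let $v$ and $v^*$ attain $\J(Z)$ and $\J(Z^*)$. Put $Y=Z\cup Z^*$ and $n=|Y|$, and write $w=v^*-v=\K\nu$ with $\nu\in\D_Y$.

\textbf{Step 1.} We bound $v-u^*$, $v^*-u^*$, and $w$. The set $\mathcal{B}$ is convex, and $J'(u^*)e=2\gamma\langle u^*,e\rangle_\U$. For $u\in\mathcal{B}$ and $e=u-u^*$, \eqref{eq:convex} gives
\[
J(u)\ge\tfrac12q(e)-2\gamma\|u^*\|_\U\|e\|_\U\ge\tfrac14q(e)-4\gamma\|u^*\|_\U^2 .
\]
Thus $q(v-u^*)+q(v^*-u^*)\le Cc$. Expanding $J$ about the midpoint of $v$ and $v^*$, and using \eqref{eq:convex} and $J\ge0$, we also obtain
\begin{equation}\label{eq:qw}
q(w)\le4\big(J(v)+J(v^*)\big).
\end{equation}

\textbf{Step 2.} We split $w$. Let $\eta>0$ be small. Choose a smooth vector field $\widetilde{\bn}$ with $\sup|\widetilde{\bn}-\bn|\le\eta$, and put $\mathcal{L}=\widetilde{\bn}\cdot\bL$. Replacing $\bn$ by $\widetilde{\bn}$ changes $q$ by a factor between $1-C\eta$ and $1+C\eta$. At $\K\nu$, the modified form equals
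\[
N[\nu,G\nu]+\gamma[\nu,\K\nu],\qquad G=\K\mathcal{L}^*\mathcal{L}\K .
\]
The operator $G$ is symmetric and pseudodifferential of order $-2s$, with $s=2\tau-m$. Moreover,
\[
N\|\nu\|_{H^{-s}}^2+\gamma\|\nu\|_{H^{-\tau}}^2\le Cq(w).
\]
Apply Theorem \ref{thm:split} to both $G$ and $\K$, with $A$ large in terms of $\eta$ and $\widetilde{\bn}$. By Markov's inequality, there is a realization for which the functions $w_i=\K\pi_i\nu$ satisfy
\[
\sum_iw_i=w,\qquad\sum_iq(w_i)\le(1+C\eta)q(w),\qquad\sum_i|W_i|\le\eta n .
\]
Define $Z_i$ by \eqref{eq:Zi}. As before, $v+w_i\in\U_{Z_i}$, and \eqref{eq:size} holds with $r=2^{CA}$.

\textbf{Step 3.} We compare the objectives. Every point $u$ of the segments $[v,v+w_i]$ and $[v,v^*]$ satisfies $q(u-u^*)\le Cc$. By \eqref{eq:discrete}, it satisfies $\beta(u)\le C\sqrt c$. Take $c$ small enough in terms of $\eta$. Then these segments lie in $\mathcal{B}$, and \eqref{eq:hessian} shows that $\frac12J''$ lies between $(1-\eta)q$ and $(1+\eta)q$ on them. Taylor's formula and \eqref{eq:qw} give
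\begin{align*}
\sum_i\big(\J(Z_i)-\J(Z)\big)
&\le J'(v)w+(1+\eta)\sum_iq(w_i)\\
&\le J(v^*)-J(v)+C\eta\,q(w)\\
&\le\J(Z^*)-\J(Z)+C\eta\big(\J(Z)+\J(Z^*)\big).
\end{align*}
Combining this with \eqref{eq:size} and the local minimality of $Z$, we obtain
\[
(1-C\eta)\big(\J(Z)+\lambda|Z|\big)\le(1+C\eta)\big(\J(Z^*)+\lambda|Z^*|\big).
\]
The constant $C$ does not depend on $\eta$. Taking $\eta$ to be a small multiple of $\eps$ completes the proof.
\end{proof}

\end{document}
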